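\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\mac}{\operatorname{mac}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tok}{\mathbf{tok}}
\newcommand{\on}{\mathbf{on}}
\newcommand{\peq}{\mathrel{{+}{=}}}
\newcommand{\meq}{\mathrel{{-}{=}}}

\title{How Far Action Concatenation Can Compress\\ Integer Addition Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-valued partial order plans store the repetitions of an action as a number, but they have to write out the repetitions of a sequence of actions. Helal and Lakemeyer suggested concatenating actions to overcome this. We determine how much concatenation can achieve. Consider integer addition planning problems in which $d$ actions change $r$ numeric registers, where $2\le r\le d$. The total numbers of actions and registers are fixed, while the integers in the problem are arbitrary. We show that if a shortest plan has length $N$, then some shortest plan can be built with $O(N^{\alpha}\log^2N)$ concatenations, where
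\[
\alpha=1-\frac{1}{d(r-1)+1}.
\]
For all such $d$ and $r$, we then construct problems in which every plan needs $\Omega(N^{\alpha})$ operations, even if repeating a sequence any number of times counts as one operation. These problems have no violation cycles between different actions. In particular, concatenation does not give this fragment plans of polynomial size when numbers are written in binary.
\end{abstract}

\section{Introduction}
A long numeric plan often has a short description. An elevator that climbs a thousand floors applies one action a thousand times, and it is enough to record the action and the number. The multi-valued partial order plans (MvPOPs) of \citet{hl23} are built on this observation. Their size is governed by the number of \textit{ordered copies} of actions, that is, the number of separate places at which actions occur. How often an action is repeated in each place is left to an integer linear program.

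The saving disappears when two actions have to alternate. Helal and Lakemeyer end their paper with such a case, in which a glass is filled and emptied again and again. Every step of that plan needs its own ordered copy. They suggest concatenating the two actions into a new one, which can then be repeated. Since concatenated actions can be concatenated again, the question arises how far their representation can be improved in this way.

Two answers look plausible. With only a few numeric actions, a plan is a path in a low-dimensional grid, constrained by a few hyperplanes, so nested repetitions might bring it down to polylogarithmic size. On the other hand, such problems can simulate counter machines, so their plans might be almost incompressible. We show that neither is the case. Suppose that $d$ actions change $r$ numeric registers, with $2\le r\le d$, and that the total numbers of actions and registers are fixed. For problems with a shortest plan of length $N$, the worst-case size of the best concatenated plan is
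\begin{equation}\label{eq:main}
N^{\,1-\frac{1}{d(r-1)+1}}
\end{equation}
up to a factor $O(\log^2N)$. For two numeric actions and two numeric registers, this is $N^{2/3}$. The upper bound (Theorem~\ref{th:upper}) is independent of the size of the integers in the problem, and it is achieved by a shortest plan. The lower bound (Theorem~\ref{th:lower}) applies to plans of any length. It holds in the fragment $1$-IAP of Helal and Lakemeyer, which excludes violation cycles between different actions.

\textbf{Paper outline:} Sections 3 and 4 introduce the planning problem and concatenated plans. Section 5 proves the upper bound, and Section 6 constructs the matching problems. In Section 7, we drop the distinction between Boolean and numeric registers and express the exponent asymptotically through the total number of actions.

\section{Related Work}
Integer addition planning is an integer version of the restricted tasks of \citet{h03}, and it is undecidable \citep{h02}. MvPOPs, the violation relation and the fragment $1$-IAP come from \citet{hl23}, who continued the study of action repetitions and decidable fragments in \citep{hl24}. Their glass example shows that MvPOPs without concatenation can need $\Omega(N)$ ordered copies. We are not aware of an earlier determination of the exponent with concatenation.

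Nested concatenations are known as macro plans in propositional planning. Some classes with exponentially long plans have macro plans of polynomial size \citep{gj08,j09}. \citet{bj12} prove limits on compact representations in general, and \citet{bjj14} separate macro plans from the more expressive automaton plans. Lower bounds in that setting require the number of propositions to grow. Here, only the integers grow, and the bounds are unconditional and match in the exponent. Runs composed of repeated sequences are also a standard tool for counter systems, for instance for two counters that are only tested for being non-negative \citep{ls04}.

In data compression, a macro plan is a grammar that generates one word. Our Lemma~\ref{lem:round} is a variant of the standard argument that charges a factor of the word to the rule that first creates it \citep{c05}. In dynamics, it is known that itineraries of piecewise isometries have few different factors \citep{b01}, and exact polynomial counts are known for billiards in a cube \citep{amst94,b95}. We borrow from this area the idea of counting factors through the cells of a hyperplane arrangement. A direct cell count gives a weaker exponent than (\ref{eq:main}). We reach (\ref{eq:main}) by cutting the plan at the points where it comes closest to the boundary of a precondition.

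\section{Integer Addition Planning}
We use the model of \citet{hl23}, with lower and upper bounds in the preconditions.

\begin{definition}
An \textit{integer addition planning problem} (IAP) $\Prob$ consists of finite sets $A$ of actions and $R$ of registers, an initial situation $S_0:R\to\Z$, and a goal action $g\in A$. For each $a\in A$ and $y\in R$, it specifies an effect $\sigma(a,y)\in\Z$ and bounds $\pi^{\ge}(a,y)\in\Z\cup\{-\infty\}$ and $\pi^{\le}(a,y)\in\Z\cup\{\infty\}$. The action $a$ is \textit{applicable} in $S:R\to\Z$ if $\pi^{\ge}(a,y)\le S(y)\le\pi^{\le}(a,y)$ for all $y$. Applying it adds $\sigma(a,y)$ to each register $y$. A \textit{plan} is an action list that can be applied from $S_0$ and ends with $g$.
\end{definition}

\begin{definition}
An action $a$ \textit{violates} $b$ if $a$ decreases a register on which $b$ has a finite lower bound, or increases a register on which $b$ has a finite upper bound. A problem is in $1$-IAP if no cycle of this relation contains two different actions.
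\end{definition}

Registers can play a Boolean or a numeric role. The exponent will depend only on the numeric part.

\begin{definition}
An IAP has \textit{type} $(d,r)$ if its registers are divided into \textit{Boolean} and \textit{numeric} ones such that:
\begin{itemize}
\item Boolean registers take only the values $0$ and $1$ in reachable situations.
\item At most $d$ actions, called \textit{numeric actions}, change a numeric register.
\item The matrix of the effects on numeric registers has rank at most $r$.
\end{itemize}
We write $q$ for the number of reachable valuations of the Boolean registers, and $m\ge1$ for an upper bound on the number of finite precondition bounds on numeric registers.
\end{definition}

The rank condition holds whenever there are at most $r$ numeric registers. It is automatic for $r\ge d$, so we assume $r\le d$. Any action may test any register and may change Boolean registers. Throughout, $N$ is the length of a shortest plan and
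\[
p:=d(r-1).
\]
In Sections 5 and 6, constants in asymptotic notation depend only on $d$ and $r$.

\subsection{Two-Tank Problem}
The following problem illustrates the constructions. Remarks on it are set in \textit{italics} and are not used in the proofs.

\begin{example}\label{ex:tank}
Two tanks share a pump, and the registers $y_0,y_1$ record their deviations from the nominal levels. For a large integer $k$, draining has the effects $y_0\meq k$, $y_1\meq k-1$, and filling has the effects $y_0\peq k+1$, $y_1\peq k$. The tanks are inspected in turn, and a tank can only be inspected at its nominal level. Between two inspections, the operator may first drain and then fill, any number of times. Draining requires $|y_1|$ to be at most a fixed multiple of $k^2$. Boolean registers enforce the order of these steps, so the problem has type $(2,2)$.
\end{example}

\section{Concatenated Plans}
\begin{definition}
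A \textit{macro program} is a sequence of rules of the form $X:=YZ$ or $X:=Y^i$, where $i\ge1$ and $Y,Z$ are actions or names defined by earlier rules. Each name stands for the action list obtained by expanding it. For a list $l$, let $\mac(l)$ be the least number of rules needed to define $l$, where a single action needs none. For a solvable IAP, let $\mac(\Prob)$ be the minimum of $\mac(l)$ over all its plans.
\end{definition}

\subsection{Nested MvPOPs}
An MvPOP is a matrix indexed by the ordered copies of actions. Its entry $[b,a]$ says how many occurrences of $a$ must precede the first occurrence of $b$. The positive entries form a strict partial order, and the row of the maximum gives the total number of occurrences of each other copy. The action lists that satisfy these requirements are its \textit{linearizations}.

One linearization is obtained by listing the copies along a linear extension of the order and performing all occurrences of each copy consecutively. With $s$ ordered copies, this list is a product of at most $s$ powers, so it needs at most $2s$ rules. Now let an ordered copy stand for a concatenation, or even for a whole earlier MvPOP. Applying the same choice at each level shows that if such a \textit{nested MvPOP} has $s$ ordered copies in total and all its linearizations are plans, then $\mac(\Prob)\le2s$. Conversely, each rule can be written as an MvPOP with a constant number of ordered copies. Thus $\mac(\Prob)$ measures, up to a constant factor, the number of ordered copies needed once concatenation is allowed.

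\subsection{Rounds}
\begin{definition}
For an action $c$, a \textit{$c$-round} of a list $l$ is a contiguous sub-list of the form $c\,w\,c$, where $w$ does not contain $c$.
\end{definition}

\begin{lemma}\label{lem:round}
The number of different $c$-rounds of $l$ is at most $\mac(l)$.
\end{lemma}
\begin{proof}
Assign each round to the first rule whose expansion contains it. If this rule is $X:=YZ$, the round lies in neither $Y$ nor $Z$. Hence it runs from the last $c$ of $Y$ to the first $c$ of $Z$. If the rule is $X:=Y^i$, then $Y$ contains $c$, and the round runs from the last $c$ of one copy of $Y$ to the first $c$ of the next. In both cases, the rule determines the round.
\end{proof}

\textit{In Example~\ref{ex:tank}, let $c$ be the inspection of the first tank. Both tanks reach their nominal level during a $c$-round, so its actions reveal the levels at which it started. Rounds that start at different levels therefore need different rules.}

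\section{Compressing Shortest Plans}
Fix a solvable IAP of type $(d,r)$ with $2\le r\le d$. Order action lists first by length and then lexicographically, and let $l=[b_1,\dots,b_{N-1},g]$ be the least plan. We will show that this particular plan is compressible.

For a \textit{position} $t\in\{0,\dots,N-1\}$, let $S_t$ be the situation after $t$ actions, and let $B_t$ be its Boolean part. Let $x_t\in\Z^d$ count the occurrences of the numeric actions so far. The pair $(B_t,x_t)$ determines $S_t$. The \textit{word} of an interval $[s,t]$ of positions is $b_{s+1}\cdots b_t$.

Every numeric register is an affine function of the count vector. Write a bound $y\ge c$ as $y-c+\frac12>0$, and a bound $y\le c$ as $c-y+\frac12>0$. We obtain affine functions $f_1,\dots,f_m$, padded with the constant $\frac12$ if necessary, whose signs decide all numeric preconditions. They vanish nowhere on $\Z^d$. Their linear parts $\ell_1,\dots,\ell_m$ span a space of dimension at most $r$.

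\subsection{Depth and Arches}
The Euclidean distance to a boundary is of little use, since the coefficients are arbitrary. Instead, we count the nearby grid points that lie between a point and the boundary.

\begin{definition}
Fix an integer $k\ge1$. The \textit{depth} of $x\in\Z^d$ with respect to $f_j$ is
\[
D_j(x):=\big|\{w\in\{-k,\dots,k\}^d: 0\le\ell_j(w)\le|f_j(x)|\}\big|.
\]
The \textit{level} of position $t$ is $\lfloor\log_2\min_jD_j(x_t)\rfloor$. The \textit{height} of an interval is the larger of the levels of its endpoints. A \textit{$k$-arch} is an interval $[s,t]$ with $1\le t-s\le k$ in which the level of every interior position is at least the height.
\end{definition}

Since $w=0$ is always counted, levels lie between $0$ and $H:=\lfloor d\log_2(2k+1)\rfloor$.

\begin{lemma}\label{lem:cut}
Every interval $[s,t]$ with $1\le t-s\le k$ can be cut into at most $2H+1$ $k$-arches.
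\end{lemma}
\begin{proof}
Let $h_0$ be the least level in $[s,t]$. For $h_0\le h\le H$, let $s_h$ and $t_h$ be the first and last positions in $[s,t]$ of level at most $h$. Then
\[
s=s_H\le\dots\le s_{h_0}\le t_{h_0}\le\dots\le t_H=t.
\]
The intervals $[s_{h+1},s_h]$ and $[t_h,t_{h+1}]$ have endpoints of level at most $h+1$ and interior positions of level at least $h+1$. The same holds for $[s_{h_0},t_{h_0}]$ with $h_0$ in place of $h+1$. Omit the intervals of length zero.
\end{proof}

\subsection{Counting Arches}
The interior of an arch is deep, so the arch can be moved without changing any precondition there. Its endpoints are shallow, so few places are available for them. The next lemma balances these two facts. It uses the classical bound that $n$ hyperplanes cut $\R^r$ into at most $\sum_{i\le r}\binom ni\le(n+1)^r$ open regions \citep{b43}.

\begin{lemma}\label{lem:count}
The $k$-arches of any one height $h$ have $O(|A|\,q^2m^{r+2}k^{p})$ different words.
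\end{lemma}
\begin{proof}
Let $\beta:=2^h$, $U:=\{-k,\dots,3k\}^d$ and $K:=|U|\ge\beta$. For $o\in\Z^d$, let
\[
\nu_j(o):=|\{v\in U:f_j(o+v)<0\}|.
\]
For each $j$, fix a numbering $\rk_j:U\to\{1,\dots,K\}$ in non-decreasing order of $\ell_j$. Then $f_j(o+v)<0$ holds exactly if $\rk_j(v)\le\nu_j(o)$.

An \textit{origin} of an arch $[s,t]$ is a point $o$ with $x_s-o\in\{0,\dots,k\}^d$. Each origin gives the arch a \textit{signature}
\[
\Big(\big(\lfloor\nu_j(o)/\beta\rfloor\big)_{j\le m},\ \ x_s-o,\ \ x_t-o,\ \ B_s,\ \ B_t,\ \ b_{s+1}\Big).
\]
Every arch thus has $(k+1)^d$ different signatures. We will bound the total number of signatures and show that a signature determines the word.

\textit{Step 1: Depth seen from an origin.} Let $o$ be an origin of $[s,t]$, and let $x=x_i$ with $s\le i\le t$. Then $x-o\in\{0,\dots,2k\}^d$. Let $F_j(x)$ be the set of $v\in U$ for which $f_j(o+v)$ has the same sign as $f_j(x)$ and no larger absolute value. We claim that
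\begin{equation}\label{eq:depth}
D_j(x)\le|F_j(x)|\le4^dD_j(x).
\end{equation}
If $w$ is counted by $D_j(x)$, then $x-o-\operatorname{sgn}(f_j(x))\,w$ belongs to $F_j(x)$. This gives the first inequality. For the second, cover $U$ by $4^d$ translates of $\{0,\dots,k\}^d$. Among the elements of $F_j(x)$ in one translate, choose one with the least value of $\ell_j$ and subtract it from all of them. The resulting vectors are different, and all are counted by $D_j(x)$.

\textit{Step 2: The number of signatures.} The first component of a signature is determined by the signs of the numbers $f_j(o+v)$ for which $\rk_j(v)$ is a multiple of $\beta$. These are at most $mK/\beta$ affine functions of $o$. They do not vanish on $\Z^d$, and their linear parts span a space of dimension at most $r$. Hence the first component takes at most $(2mK/\beta)^r$ values.

Fix such a value. Since $s$ has level at most $h$, there is a $j$ with $D_j(x_s)<2\beta$. Put $\rho:=\rk_j(x_s-o)$. If $f_j(x_s)>0$, the points numbered $\nu_j(o)+1,\dots,\rho$ belong to $F_j(x_s)$. Otherwise, the points numbered $\rho,\dots,\nu_j(o)$ do. By (\ref{eq:depth}),
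\[
|\rho-\nu_j(o)|<2\cdot4^d\beta.
\]
The first component fixes $\nu_j(o)$ to within $\beta$. So there are $m$ choices for $j$ and then $O(\beta)$ choices for $\rho$, which together determine $x_s-o$. The same count applies to $x_t-o$. Since $r\ge2$, the number of signatures of arches of height $h$ is at most
\begin{equation}\label{eq:sig}
(2mK/\beta)^r\cdot O(m\beta)^2\cdot q^2|A|=O(|A|\,q^2m^{r+2}K^r).
\end{equation}

\textit{Step 3: A signature determines the word.} Suppose that the arches $[s,t]$ and $[s',t']$ of height $h$ have the same signature, with origins $o$ and $o'$. We first show that $f_j(x_i)$ and $f_j(x_i+o'-o)$ have the same sign for all $j$ and all $s<i<t$. The functions $v\mapsto f_j(o+v)$ and $v\mapsto f_j(o'+v)$ differ by a constant, so all sign changes between them go in one direction. If the sign changed at $v=x_i-o$, it would change on all of $F_j(x_i)$. Then
\[
|\nu_j(o)-\nu_j(o')|\ge|F_j(x_i)|\ge D_j(x_i)\ge\beta,
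\]
contradicting the equality of the first components.

Now apply the word of $[s,t]$ from $S_{s'}$. Its first action is applicable because $b_{s+1}=b_{s'+1}$. The Boolean registers pass through the values $B_i$, and the count vector passes through the points $x_i+o'-o$. By the preceding paragraph, all later actions are applicable too. We end with the Boolean values $B_t=B_{t'}$ and the count vector $x_t+o'-o=x_{t'}$, that is, in $S_{t'}$.

So the word of $[s',t']$ can be replaced in $l$ by the word of $[s,t]$, and by symmetry the reverse replacement is possible as well. If the words differed, replacing the larger by the smaller would give a plan smaller than $l$. Hence they are equal.

Finally, choose one arch of height $h$ for each word. By Step 3, their sets of signatures are disjoint, and each has $(k+1)^d$ elements. Dividing (\ref{eq:sig}) by $(k+1)^d$ proves the lemma.
\end{proof}

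\begin{theorem}\label{th:upper}
Let $2\le r\le d$. If an IAP of type $(d,r)$ has a shortest plan of length $N\ge2$, then its lexicographically first shortest plan $l$ satisfies
\[
\mac(l)=O\Big(|A|\,q^2m^{r+2}\,N^{1-\frac1{d(r-1)+1}}\log^2N\Big).
\]
Only rules of the form $X:=YZ$ are needed.
\end{theorem}
\begin{proof}
Put $C:=|A|q^2m^{r+2}$, and let $\kappa$ be the largest power of two with $\kappa^{p+1}\le N$. For $k=1,2,4,\dots,\kappa$ in turn, we define the words of all $k$-arches. By Lemma~\ref{lem:count}, summed over the heights, there are $O(Ck^p\log2k)$ of them.

For $k=1$, they are single actions. For $k>1$, cut a $k$-arch into at most two intervals of length at most $k/2$. By Lemma~\ref{lem:cut}, its word is a concatenation of $O(\log2k)$ words of $(k/2)$-arches, which are already defined. Summing over $k$ gives $O(C\kappa^p\log^22\kappa)$ rules.

Next, cut $[0,N-1]$ into at most $\lceil N/\kappa\rceil$ intervals of length at most $\kappa$, and cut these into $\kappa$-arches. Concatenating their words and appending $g$ takes $O((N/\kappa)\log2\kappa)$ more rules. Both $\kappa^p$ and $N/\kappa$ are $O(N^{p/(p+1)})$.
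\end{proof}

\section{A Matching Family in $1$-IAP}
Fix $2\le r\le d$, and let $k$ be a large integer. We want to force about $k^p$ different rounds, each of length $O(k)$. In every round, each of $r$ registers will be tested for zero. The registers must be linearly independent, so that a round reveals where it started. However, they must also be so nearly dependent that all $r$ tests stay within $O(k)$ steps of each other for about $k^{p+1}$ steps.

\textit{In Example~\ref{ex:tank}, $y_0=0$ holds when the pair of drain and fill counts is a multiple of $(k+1,k)$, and $y_1=0$ holds when it is a multiple of $(k,k-1)$. The slopes of these two lines differ by $1/(k^2+k)$. They therefore stay within distance $O(k)$ for about $k^3$ steps, which leaves room for about $k^2$ rounds.}

\subsection{Nearly Dependent Registers}
In this section, rows, columns and unit vectors $\e_i$ are indexed from $0$. For $s\ge1$, let $\Delta_s:=\operatorname{diag}(0,1,\dots,1)$ be of size $s\times s$. Let $P_s$ be the permutation matrix with ones at $(i,\,i+1\bmod s)$, and put
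\[
M_s:=k\Delta_s+P_s.
\]
Only the cyclic permutation contributes to the determinant, so $\det M_s=\pm1$. The entry $(i,j)$ of $M_s^n$ is the total weight of the $n$-step walks from $i$ to $j$ on the cycle $\Z/s\Z$. Each step either advances, with weight $1$, or rests at a non-zero vertex, with weight $k$. Define the $r\times d$ matrices
\[
G:=\begin{pmatrix}M_{r-1}^{\,d-r}&0\\[2pt]0&(k^{d-r},\dots,k,1)\end{pmatrix},
\qquad L:=M_r^{\,r-1}G,
\]
and let $L_0,\dots,L_{r-1}$ be the rows of $L$.

\begin{lemma}\label{lem:matrix}
The entries of $L$ are integer polynomials in $k$ with the following properties.
\begin{enumerate}
\item[(a)] Their degrees are at most $d-1$, and the coefficient of $k^{d-1}$ in $L$ is $(\Delta_r\mid0)$.
\item[(b)] The first $r$ columns of $L$ have determinant $\pm k^{d-r}$, and $Lx$ determines the coordinate $x_0$ of $x\in\R^d$.
\item[(c)] The $d$ entries of $L_{r-1}$ are linearly independent over $\mathbb{Q}$.
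\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $M_r^{r-1}$ has degree $r-1$ and leading coefficient $\Delta_r$. The matrix $G$ has degree $d-r$, and rows $1,\dots,r-1$ of its coefficient of $k^{d-r}$ are $\e_1^{\top},\dots,\e_{r-1}^{\top}$. Multiply these coefficients.

(b) Both $M_r$ and $M_{r-1}$ have determinant $\pm1$. This gives the stated determinant. It also shows that $Lx$ determines $Gx$, and that $Gx$ determines $x_0,\dots,x_{r-2}$.

(c) Consider the walks with $r-1$ steps that start at vertex $r-1$ of $\Z/r\Z$. Such a walk ends at $i\le r-2$ exactly if it advances $i+1$ times, and it can always spend its other steps at the start. Hence the last row of $M_r^{r-1}$ is
\[
(n_0k^{r-2},\ n_1k^{r-3},\ \dots,\ n_{r-2},\ k^{r-1})
\]
with positive integers $n_i$. The last $d-r+1$ entries of $L_{r-1}$ are therefore $k^{d-1},\dots,k^{r-1}$. Its entry in column $j\le r-2$ is
\[
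\sum_{i=0}^{r-2}n_i\,k^{r-2-i}\,M_{r-1}^{\,d-r}[i,j].
\]
A walk from $i$ to $j$ that advances $a$ times has $a\equiv j-i\pmod{r-1}$. It contributes a positive multiple of the power of $k$ with exponent
\[
(r-2-i)+(d-r-a)\equiv d-2-j\pmod{r-1}.
\]
The walk that ends at $j$ and never rests contributes an exponent below $r-1$. Thus, modulo $k^{r-1}$, the entry is a positive multiple of $k^{(d-2-j)\bmod(r-1)}$. As $j$ varies, these exponents run through $0,\dots,r-2$. So the $d$ entries span all polynomials of degree at most $d-1$.
\end{proof}

We now transfer property (c) to all rows. Write $L_j=(1,k,\dots,k^{d-1})\,Q_j$, where the integer $d\times d$ matrix $Q_j$ does not depend on $k$. By (c), $Q_{r-1}$ is invertible. Hence $\det(Q_j+\omega Q_{r-1})$ is a non-zero polynomial in $\omega$, and we can fix an integer $\omega\ge1$ for which all $C_j:=Q_j+\omega Q_{r-1}$ are invertible. The numeric registers will hold the values of the forms
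\[
\lambda_j(x):=(L_j+\omega L_{r-1})\,x=(1,k,\dots,k^{d-1})\,C_j\,x\qquad(0\le j<r).
\]
These $r$ values determine $Lx$, and therefore $x_0$.

\begin{lemma}\label{lem:near}
There is an integer $\gamma\ge1$ such that, for all large $k$, some $\theta\in\R^d$ has the following properties.
\begin{enumerate}
\item[(a)] $\theta_0=1$, and $\theta_i=O(1/k)$ for $i\ge1$.
\item[(b)] For all $j$ and all real $\tau\in[0,k^{p+1}]$, we have $|\lambda_j(\tau\theta)|\le2k^d$, and there is $z\in\Z^d$ with $\lambda_j(z)=0$ and $\|z-\tau\theta\|_\infty\le\gamma k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta_0:=1$ and $\theta_i:=0$ for $i\ge r$. Determine the other coordinates by $L_1\theta=\dots=L_{r-1}\theta=0$. The matrix $E$ of this system is the submatrix of $L$ with rows and columns $1,\dots,r-1$. By Lemma~\ref{lem:matrix}(a), $E=k^{d-1}(I+O(1/k))$, and column $0$ of $L$ is $O(k^{d-2})$. So the system has a unique solution, and (a) holds.

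The number $L_0\theta$ is the Schur complement of $E$ in the matrix formed by the first $r$ columns of $L$. By Lemma~\ref{lem:matrix}(b),
\[
|L_0\theta|=\frac{k^{d-r}}{|\det E|}=(1+o(1))\,k^{d-r-(d-1)(r-1)}=(1+o(1))\,k^{d-1-p}.
\]
Since $\lambda_0(\theta)=L_0\theta$ and $\lambda_j(\theta)=0$ for $j\ge1$, the first inequality in (b) follows.

The real point
\[
\xi:=\tau\theta-\frac{\lambda_j(\tau\theta)}{k^{d-1}}\,C_j^{-1}\e_{d-1}
\]
lies in the kernel of $\lambda_j$, at distance $O(k)$ from $\tau\theta$. This kernel has the basis
\[
\det(C_j)\,C_j^{-1}(k\e_i-\e_{i+1})\qquad(0\le i\le d-2),
\]
which consists of integer vectors of norm $O(k)$. Express $\xi$ in this basis and round the coefficients to integers. The resulting point $z$ is at distance $O(k)$ from $\tau\theta$, uniformly in $\tau$ and $j$.
\end{proof}

\subsection{The Planning Problem}
Let
\[
v_0:=\e_0-\e_1-\dots-\e_{d-1},\qquad v_i:=\e_i\quad(1\le i<d).
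\]
We use numeric registers $y_0,\dots,y_{r-1}$, initially $0$, and numeric actions $a_0,\dots,a_{d-1}$. The action $a_i$ adds $\lambda_j(v_i)$ to $y_j$ for every $j$. We think of it as moving a point $x\in\Z^d$, initially $0$, by $v_i$. Then $y_j=\lambda_j(x)$ at all times, and $x_0$ counts the occurrences of $a_0$. Consequently:
\begin{equation}\label{eq:det}
\text{The values $y_0,\dots,y_{r-1}$ determine how often $a_0$ has been applied.}
\end{equation}

\textit{For $d=r=2$, we can take $\omega=1$. Then $a_0$ and $a_1$ are the drain and fill actions of Example~\ref{ex:tank}, with $y_1$ scaled by two.}

We first describe the intended route. Let $J:=\lfloor k^p/(6\gamma)\rfloor$ and $z^{(0)}:=0$. For $1\le n\le J$, Lemma~\ref{lem:near} provides $z^{(n)}\in\Z^d$ with
\[
\lambda_{(n-1)\bmod r}(z^{(n)})=0,\qquad\|z^{(n)}-6\gamma kn\,\theta\|_\infty\le\gamma k.
\]
For large $k$, the difference $\delta:=z^{(n)}-z^{(n-1)}$ satisfies $4\gamma k\le\delta_0\le8\gamma k$ and $|\delta_i|\le3\gamma k$ for $i\ge1$. Hence the list
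\begin{equation}\label{eq:leg}
a_0^{\delta_0}\;a_1^{\delta_0+\delta_1}\cdots a_{d-1}^{\delta_0+\delta_{d-1}}
\end{equation}
has positive exponents and length $O(k)$, and it moves $x$ from $z^{(n-1)}$ to $z^{(n)}$. While it is applied, $x$ stays within $O(k)$ of $6\gamma kn\theta$. The coefficients of the forms $\lambda_j$ are $O(k^{d-1})$. By Lemma~\ref{lem:near}(b), there is thus an integer $\Gamma$, independent of $k$, such that
\begin{equation}\label{eq:box}
|y_j|\le\Gamma k^d\quad\text{for all $j$, along the whole route.}
\end{equation}

\begin{definition}
The problem $\Prob_k$ has the numeric registers $y_0,\dots,y_{r-1}$ and the Boolean registers $\on_0$, $\on_1$ and $\tok_i$ for $i\in\Z/3r\Z$. Initially $\tok_0=\on_0=1$, and all other registers are $0$. Each \textit{control action} $c_i$, for $i\in\Z/3r\Z$, requires $\tok_i\ge1$ and has the effects $\tok_i\meq1$ and $\tok_{i+1}\peq1$. The remaining preconditions and effects are:
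\begin{center}\upshape
\begin{tabular}{l||l|l}
Action & Preconditions & Effects\\ \hline\hline
$a_0$ & $\on_0\ge1$, \ $|y_{r-1}|\le\Gamma k^d$ & $y_j\peq\lambda_j(v_0)$ for all $j$\\
$a_i$ \ $(1\le i<d)$ & $\on_1\ge1$ & $y_j\peq\lambda_j(v_i)$ for all $j$\\ \hline
$c_{3j}$ \ $(0\le j<r)$ & none & $\on_0\meq1$, \ $\on_1\peq1$\\
$c_{3j+1}$ & none & $\on_1\meq1$\\
$c_{3j+2}$ & $y_j=0$ & $\on_0\peq1$\\ \hline
$g$ & $y_j=\lambda_j(z^{(J)})$ for all $j$ & none
\end{tabular}
\end{center}
\end{definition}

Exactly one $\tok_i$ is $1$ at any time, so the control actions occur in cyclic order. Moreover, $\on_0=\sum_j\tok_{3j}$ and $\on_1=\sum_j\tok_{3j+1}$. Hence $\Prob_k$ has type $(d,r)$, with $|A|=d+3r+1$, $q\le3r$ and $m=4r+2$. All its integers have absolute value $O(k^d)$.

\begin{theorem}\label{th:lower}
Let $2\le r\le d$. For all large $k$, the problem $\Prob_k$ is a solvable $1$-IAP of type $(d,r)$. Its shortest plans have length $N=\Theta(k^{p+1})$, and
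\[
\mac(\Prob_k)=\Omega(k^p)=\Omega\Big(N^{1-\frac1{d(r-1)+1}}\Big).
\]
\end{theorem}
\begin{proof}
Arrange the actions in five groups:
\[
\{c_{3j},c_{3j+1}:j<r\},\quad\{a_1,\dots,a_{d-1}\},\quad\{a_0\},\quad\{c_{3j+2}:j<r\},\quad\{g\}.
\]
Boolean registers have no upper bounds, and $\tok_i$ is decreased and tested only by $c_i$. The registers $\on_0,\on_1$ are decreased only by the first group and tested only by the second and third. Numeric registers are changed only by the second and third groups and tested only by the last three. So every violation between different actions leads to a later group, and $\Prob_k$ is in $1$-IAP.

To obtain a plan, apply the lists (\ref{eq:leg}) for $n=1,\dots,J$, followed by $g$. In the $n$-th list, with $j=(n-1)\bmod r$, insert $c_{3j}$ after the last $a_0$ and append $c_{3j+1}c_{3j+2}$. The numeric preconditions hold by (\ref{eq:box}) and the choice of $z^{(n)}$. This plan has length $O(kJ)=O(k^{p+1})$.

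Now let $l$ be any plan. By (\ref{eq:det}) and the precondition of $g$, it contains exactly $z^{(J)}_0=\Theta(k^{p+1})$ occurrences of $a_0$. In particular, $N=\Theta(k^{p+1})$.

By Lemma~\ref{lem:matrix}(a),
\[
\lambda_{r-1}(v_0)=(1+\omega)\big(-k^{d-1}+O(k^{d-2})\big)\le-k^{d-1}
\]
for large $k$. While $\on_0=1$, no action other than $a_0$ can change $y_{r-1}$. The precondition $|y_{r-1}|\le\Gamma k^d$ therefore allows at most $2\Gamma k+1$ occurrences of $a_0$ in any stretch of $l$ without a control action. Since the control actions occur cyclically, any stretch without $c_0$ contains $O(k)$ occurrences of $a_0$. It follows that $l$ has $\Omega(k^p)$ occurrences of $c_0$-rounds that contain $a_0$.

These rounds are pairwise different as action lists. Indeed, a round contains $c_{3j+2}$ for every $j$, and $y_j=0$ when this action is applied. So the value of $y_j$ at the start of the round is minus the total effect on $y_j$ of the part of the round before $c_{3j+2}$. By (\ref{eq:det}), the actions of the round thus determine how many occurrences of $a_0$ precede it. This number strictly increases from a round that contains $a_0$ to any later round. Lemma~\ref{lem:round} now gives $\mac(l)=\Omega(k^p)$.
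\end{proof}

\begin{corollary}\label{cor:exp}
There is a family of solvable $1$-IAPs with nine actions, two numeric registers and eight Boolean registers for which every macro program or nested MvPOP that solves the problem has size exponential in the length of the problem's binary encoding.
\end{corollary}
\begin{proof}
Take $d=r=2$. Then $\Prob_k$ is encoded with $O(\log k)$ bits, and $\mac(\Prob_k)=\Omega(k^2)$.
\end{proof}

\citet{hl23} argue for membership of $1$-IAP in NP by bounding the size of MvPOPs. Corollary~\ref{cor:exp} shows that, for binary numbers, such certificates cannot be made polynomial even by concatenation.

\section{IAP with $n$ Actions}
Finally, we count all actions and do not distinguish between kinds of registers. The control actions of $\Prob_k$ now matter, but logarithmically many of them suffice if we give up membership in $1$-IAP.

\begin{definition}
Let $\varepsilon_n$ be the supremum of all $\varepsilon$ such that, for every fixed number of registers, the solvable IAPs with $n$ actions satisfy $\mac(\Prob)=O(N^{1-\varepsilon})$.
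\end{definition}

\begin{corollary}\label{cor:n}
$\varepsilon_n=(1+o(1))/n^2$ as $n\to\infty$.
\end{corollary}
\begin{proof}
If we declare all registers numeric, an IAP with $n$ actions has type $(n,n)$. Theorem~\ref{th:upper} gives $\varepsilon_n\ge1/(n^2-n+1)$.

For the other direction, take $\Prob_k$ with $r=d$. Replace its Boolean registers and control actions by a counter $u\in\{0,\dots,2d-1\}$, stored in $b:=\lceil\log_22d\rceil$ bits and initially $0$. We may use integer linear inequalities as preconditions, because any integer affine function of the registers can be maintained in a further register.

For each $i<b$, an increment action requires that $u\le2d-2$, that bit $i$ is $0$, and that all lower bits are $1$. It flips these $i+1$ bits. A reset action requires $u=2d-1$ and returns the counter to $0$. Given the preconditions, all these effects are constant additions. In place of the tests on $\on_0$ and $\on_1$, the action $a_0$ requires the lowest bit to be $0$, and $a_1,\dots,a_{d-1}$ require it to be $1$.

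Let $T_j$ be the number of bits in which $u$ differs from $2j+1$. This is an affine function of the bits. All $b+1$ counter actions also require
\[
-\Gamma k^d\,T_j\le y_j\le\Gamma k^d\,T_j\qquad\text{for all }j<d.
\]
Leaving the value $u=2j+1$ thus requires $y_j=0$. Conditions with $T_j\ge1$ hold along the intended route by (\ref{eq:box}), so that route still gives a plan. The counting in the proof of Theorem~\ref{th:lower} applies with the reset action in place of $c_0$. It gives $N=\Theta(k^{d^2-d+1})$ and $\mac=\Omega(k^{d^2-d})$.

The new problem has $d+b+2$ actions, and its number of registers does not depend on $k$. Choose the largest $d$ with $d+b+2\le n$, and pad with actions that have no effects. Then $d=n-O(\log n)$ and $\varepsilon_n\le1/(d^2-d+1)$.
\end{proof}

\section{Conclusion}
Table~\ref{tab:comp} compares the exponents with and without concatenation.

\begin{table}[ht]
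\centering
\begin{tabular}{|l|c|c|}
\hline
Problems & MvPOPs & Nested MvPOPs\\ \hline
Type $(2,2)$ & $1$ & $2/3$\\ \hline
Type $(3,3)$ & $1$ & $6/7$\\ \hline
Type $(d,r)$, \ $2\le r\le d$ & $1$ & $1-1/(d(r-1)+1)$\\ \hline
$n$ actions in total, $n\to\infty$ & $1$ & $1-(1+o(1))/n^2$\\ \hline
\end{tabular}
\caption{Worst-case exponent of $N$ in the number of ordered copies, over families with fixed numbers of actions and registers. The middle column follows from the glass example of \citet{hl23}. The first three rows are the same for IAP and $1$-IAP.}
\label{tab:comp}
\end{table}

For fixed numbers of actions and registers, concatenation always saves a power of $N$, and it does so without making the plan longer. However, two numeric actions on two numeric registers already force another power of $N$ to remain. Excluding violation cycles between different actions does not change the exponent of any type $(d,r)$ with $2\le r\le d$. In the hard problems, the obstacle is that a few nearly dependent tests make every round reveal how far the plan has progressed, so that no round can be reused.

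\section{Future Work}
We have not determined the exponent for a single numeric register. Such problems with $d\ge2$ numeric actions have type $(d,2)$, so Theorem~\ref{th:upper} bounds their exponent by $1-1/(d+1)$. Formula (\ref{eq:main}) would give $0$ for $r=1$, but our proof does not extend to this case: the factor $\beta^{2-r}$ in (\ref{eq:sig}) is then unbounded. It is also open whether the factor $\log^2N$ between Theorems~\ref{th:upper} and~\ref{th:lower} can be removed. Finally, the lower bound concerns macros without parameters. The rounds of the intended plan for $\Prob_k$ differ only in their repetition counts, so macros that compute these counts from the registers are a natural next representation to study.

\end{document}
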